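\documentclass[11pt,oneside]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\done}{\hfill$\blacksquare$}
\SetKwInOut{Parameters}{Parameters}

\title{How Large Must the Human Panel Be?\\ Tight Error Floors for Zeroth-Order and Block-Coordinate RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Ying showed that a stationary policy of a stochastic MDP can be learned from human preferences without a reward model. Their bound on the squared gradient norm contains a term $d^2\sqrt{\log M/M}$ that no amount of training removes, where $d$ is the number of policy parameters and $M$ is the number of evaluators who see each trajectory. The bound is the same whether all parameters are perturbed or only a block of $K$. This paper determines the best possible value of this term up to constant factors. Under their assumptions, and for every trajectory budget $Q$ above a fixed polynomial in $dM$, the minimax error is of order
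$$\min\left\{1,\ \frac{d}{\sqrt{K\min\{K,\log Q\}}\,\sqrt{M\min\{M,\log Q\}}}\right\}.$$
With polynomially many trajectories, a panel of $\tilde\Theta(d^2/(K\epsilon^2))$ evaluators is therefore necessary and sufficient for error $\epsilon$. The panel must grow with the policy network, and block-coordinate perturbations enlarge it by a further factor of $d/K$. The lower bound covers all adaptive algorithms, including those that fit a reward model. Its proof constructs random returns for which the panel cannot perceive any small difference in value, although each evaluator follows a known, strictly increasing link function. We also obtain the tight rate for links of every finite smoothness order.
\end{abstract}

\section{Introduction}
\emph{Reinforcement Learning from Human Feedback} (RLHF) trains a policy from judgments about which of two trajectories is better \citep{christiano,ouyang}. The common pipelines either fit a reward model to these judgments or, like \emph{Direct Preference Optimization} (DPO), rely on a formula for the optimal policy \citep{rafailov}. \citet{zpg} proved that neither is needed. Their \emph{Zeroth-Order Policy Gradient} (ZPG) perturbs the $d$ policy parameters, samples $N$ pairs of trajectories, and shows each pair to a panel of $M$ evaluators. Inverting the link function of the preference model turns the votes into a value difference, and hence into a gradient estimate. The block-coordinate variant ZBCPG perturbs only $K$ parameters at a time. After $T$ iterations with horizon $H$, both algorithms achieve
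\begin{equation}\label{eq:source}
\E\|\nabla V\|_2^2=\gO\left(\frac{Hd}{T}+\frac{d^2\sqrt{\log M}}{\sqrt M}+\frac{Hd\sqrt d}{\sqrt N}\right)
\end{equation}
for every smooth value function $V$ and every link with a Lipschitz inverse.

\textbf{The Role of the Panel.} The first and third terms of \eqref{eq:source} vanish when more trajectories are collected. The second does not. In a large stochastic MDP a trajectory practically never recurs, so its return has to be judged by the $M$ people who see it. To reach error $\epsilon$, the bound calls for about $d^4/\epsilon^2$ of them. \citet{zpg} leave open how much human feedback is really necessary. One might hope that many small panels can replace a large one, or at least that the panel size need not depend on the size of the network.

\textbf{The Role of the Block Size.} The block size $K$ does not appear in \eqref{eq:source}, which suggests that the memory savings of ZBCPG are free. There is also a natural argument for this: any two policies are joined by a chain of block changes, and value differences add up along the chain.

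This leads to the following question:
\begin{quote}
\em How close to a stationary policy can any algorithm come if each trajectory is seen by at most $M$ evaluators and compared policies differ in at most $K$ parameters?
\end{quote}

\subsection{Main Contributions}
We answer this question up to constant factors. Let $Q$ be the total number of trajectories, and suppose that the inverse link has $s$ bounded derivatives. The setting of \citet{zpg} is $s=1$. Once $Q$ exceeds a fixed polynomial in $dM$, the minimax squared gradient norm has order
\begin{equation}\label{eq:rate}
\mathsf R=\min\left\{1,\ \frac{d}{\sqrt{KK_Q}\,(MM_Q)^{s/2}}\right\},\qquad
K_Q=\min\{K,\lceil\log Q\rceil\},\quad M_Q=\min\{M,\lceil\log Q\rceil\}.
\end{equation}
For polynomial budgets, the power of $M$ in \eqref{eq:source} is thus optimal, and the factor $d^2$ can be lowered to $d/\sqrt K$ but no further. Tab.~\ref{tab:panel} lists the resulting panel sizes. A small change to ZBCPG attains the first column.

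\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Polynomially many trajectories & Unlimited trajectories\\
\midrule
Sufficient by \eqref{eq:source}, any $K$ & $\tilde\gO(d^4/\epsilon^2)$ & $\tilde\gO(d^4/\epsilon^2)$\\
This paper, unrestricted comparisons & $\tilde\Theta(d/\epsilon^2)$ & $\Theta(1/\epsilon)$\\
This paper, block size $K$ & $\tilde\Theta(d^2/(K\epsilon^2))$ & $\Theta(d/(K\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Panel size needed for $\E\|\nabla V\|_2^2\le\epsilon$ when the inverse link is Lipschitz.}
\label{tab:panel}
\end{table}

The lower bound rests on an example in which the panel has a \emph{just-noticeable difference}. When the values of two policies are within $\delta\asymp(MM_Q)^{-s/2}$ of each other, the votes reveal essentially nothing about either value. This holds throughout the range of values, so a chain of unnoticed steps can join a bad policy to a good one, and the chain argument above fails.

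Hard links are plentiful. They occur arbitrarily close to the Bradley-Terry link, and a generic link in a natural Lipschitz class is hard for infinitely many $M$. Under the Bradley-Terry model itself, we show that small blocks still have a price: at fixed accuracy, the optimal total number of human queries is $\Theta(d^3/K)$.

\subsection{Related Work}
\textbf{Zeroth-Order Learning from Preferences.} ZPG has been extended to unknown links \citep{szpo}, to federated training \citep{fed}, and to safe exploration \citep{chen}. The last of these papers reduces the bias of the inverted votes to $\gO(1/M)$ for twice differentiable inverse links, which is our case $s=2$. For suitable analytic links, \citet{chayti} remove the bias by querying a pair a random, unbounded number of times. They also prove that the total number of queries must grow as $d^2$, as it does for noisy function values \citep{shamir13}. Our Theorem~\ref{thm:votes} uses their proof method, Assouad's lemma, on a different family of functions. These results do not give a dimension-dependent lower bound on the panel size, or a lower bound involving $K$.

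\textbf{Populations of Coins.} The distribution of the biases of $Q$ coins, each tossed $M$ times, can be learned to Wasserstein error $1/M$ when $Q$ is exponentially large \citep{tian}, and to error $1/\sqrt{M\log Q}$ in a range of smaller $Q$ \citep{vinayak}. Both rates are optimal, and the factor $(MM_Q)^{-1/2}$ in \eqref{eq:rate} is the same phenomenon. Like these papers, we use moment matching and polynomial approximation, a method developed by \citet{lepski}, \citet{jiao}, and \citet{wu}. Sec.~\ref{sec:novelty} explains why comparisons between policies need a different construction.

\textbf{Optimization with Adversarial Errors.} \citet{singer} and \citet{risteski} used concentration of measure to hide a convex objective behind small errors in its values. See \citet{maln} and \citet{loginov} for later results on admissible noise. We borrow this use of concentration. In our problem, however, no adversary may alter an answer, and every error has to arise from a correctly specified preference model.

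\textbf{Just-Noticeable Differences and Dither.} \citet{luce} modeled intransitive indifference by postulating a perception threshold. Our evaluators have no threshold, and one emerges only at the level of policies. We produce it using the theory of nonsubtractive dither, according to which a sum of $n$ uniform variables makes the first $n$ moments of a rounding error independent of the input \citep{gray,wannamaker}.

\section{Preliminaries}
We use the model of \citet{zpg} and then define the class of algorithms to which our lower bounds apply.

\textbf{Episodic RL and Policy Parameterization:} The environment is an episodic MDP with horizon $H\ge2$, whose state and action spaces may be continuous. The agent observes each trajectory $\tau$, but not its return $r(\tau)$. A known policy network maps $\theta\in\sR^d$ to a policy $\pi_\theta$, with value $V(\theta)=\E_{\tau\sim\pi_\theta}[r(\tau)]$. We divide returns by $H$, so that $r(\tau)\in[0,1]$.

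\textbf{Human Feedback:} A query presents two trajectories $(\tau,\tau')$ to an evaluator. The answer is a fresh Bernoulli variable with mean $\sigma(r(\tau)-r(\tau'))$, where the link $\sigma$ is known to the agent.
\begin{assumption}\label{as:link}
The link $\sigma:[-1,1]\to[0,1]$ is strictly increasing, and $\sigma(0)=1/2$.
\end{assumption}

\textbf{Algorithms:} A \emph{$(K,M,Q)$-algorithm} is any randomized adaptive procedure that outputs some $\hat\theta\in\sR^d$ and obeys three rules:
\begin{itemize}
\item It samples at most $Q$ trajectories, each from a policy $\pi_\theta$ of its choice.
\item It may query any two distinct stored trajectories whose parameters differ in at most $K$ coordinates.
\item Each trajectory appears in at most $M$ queries.
\end{itemize}
The second rule is vacuous when $K=d$. ZPG is a $(d,M,2TN)$-algorithm and ZBCPG is a $(K,M,2TN)$-algorithm. Computation is unrestricted, so the definition also covers reward inference, DPO, and the reuse of old answers.

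\textbf{Problem and Notations:} The error of an algorithm is $\E\|\nabla V(\hat\theta)\|^2$, where $\|\cdot\|$ is the Euclidean norm. Throughout, $1\le K\le d$, $M\ge1$, and $Q\ge2$. We write $\|\cdot\|_{C^s}$ for the largest supremum on $[-1,1]$ of the absolute derivatives of orders $0,\dots,s$, and $\TV$ for total variation distance. Positive constants $c,C$ may change from line to line and never depend on $d,K,M,Q$.

\section{Policy Gradient Algorithms for a Limited Panel}
This section presents two algorithms. The first is close to ZBCPG and attains the error floor up to logarithms when $s=1$. The second attains it up to constants for every $s$. In both, $f$ is an extension of $\sigma^{-1}$ to $[0,1]$, such as the trimmed inverse of \citet{zpg}, and the output is drawn uniformly from $\{\theta_0,\dots,\theta_{T-1}\}$.

\subsection{Two-Sided ZBCPG}
\begin{algorithm}[ht]
\caption{Two-Sided ZBCPG}\label{alg:two}
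\Parameters{initial parameter $\theta_0$, learning rate $\alpha$, perturbation distance $\mu$.}
\For{$t=0:T-1$}{
draw $K$ distinct coordinates uniformly; let $v_t$ have independent uniform entries $\pm1/\sqrt K$ on them and zeros elsewhere\;
sample $N$ independent trajectory pairs from $(\pi_{\theta_t+\mu v_t},\pi_{\theta_t-\mu v_t})$\;
query each pair $M$ times, and let $Y_t$ be the average over the pairs of $f(\text{mean answer})$\;
set $\hat g_t=\frac{d}{2\mu}Y_tv_t$ and $\theta_{t+1}=\theta_t+\alpha\hat g_t$\;
}
\end{algorithm}
Alg.~\ref{alg:two} differs from ZBCPG by comparing two opposite perturbations, as in \citet{spall}. The Taylor remainder is then an odd function of $v_t$, so it concentrates around zero. This use of symmetry follows \citet{shamir17}.

\subsection{Uniform-Fit Policy Gradient}
\begin{algorithm}[ht]
\caption{Uniform-Fit Policy Gradient}\label{alg:fit}
\Parameters{initial parameter $\theta_0$, perturbation distance $\mu$, number of directions $m$, a cover of the coordinates by $\lceil d/K\rceil$ blocks of size $K$.}
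\For{$t=0:T-1$}{
\For{each block}{
draw independent uniform unit vectors $v_1,\dots,v_m$ supported on the block\;
for each $i$, sample $N$ pairs from $(\pi_{\theta_t+\mu v_i},\pi_{\theta_t-\mu v_i})$ and let $Y_i$ be the average of their return gap estimates (Lemma~\ref{lem:gap})\;
find $u$ supported on the block that minimizes $\max_i|Y_i-2\mu\langle u,v_i\rangle|$\;
}
read each coordinate of $\hat g_t$ from the fit of one block containing it, and set $\theta_{t+1}=\theta_t+\hat g_t$\;
}
\end{algorithm}
Alg.~\ref{alg:fit} trades a larger budget for a smaller bias in two places.

\textbf{Return Gap Estimation:} Half of the panel locates the preference probability in a short interval. The other half estimates, without bias, a polynomial of degree about $\log Q$ that approximates $f$ on this interval.

\textbf{Policy Gradient Approximation:} A typical random direction has correlation about $1/\sqrt K$ with a given unit vector in the block. The best of $m$ directions has correlation about $\sqrt{\log m/K}$. Minimizing the largest residual makes the accuracy depend on the best direction.

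\section{Theoretical Analysis: The Minimax Error Floor}
We now state the remaining assumptions and the results. All proofs are in the appendix.

\subsection{Assumptions}
Fix an integer $s\ge1$ and a constant $\Lambda\ge5$.
\begin{assumption}\label{as:inv}
The inverse link extends to a function $f$ on $[0,1]$ such that $f,f',\dots,f^{(s-1)}$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:smooth}
The gradient $\nabla V$ is $1$-Lipschitz on $\sR^d$.
\end{assumption}
For $s=1$ these are the assumptions of \citet{zpg} after rescaling. For returns in $[0,H]$ and an $L$-smooth value function, every error below is multiplied by $HL$. The minimax error is
$$\mathcal E(d,K,M,Q)=\sup_{\sigma}\ \inf_{(K,M,Q)\text{-algorithms}}\ \sup_{\text{MDP, policy network}}\E\|\nabla V(\hat\theta)\|^2,$$
where the suprema are subject to Assumptions~\ref{as:link}--\ref{as:smooth}.

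\subsection{Error Floor and Panel Complexity}
\begin{theorem}\label{thm:main}
There are constants $c,C$, depending only on $s$ and $\Lambda$, such that
$$c\,\mathsf R\le\mathcal E(d,K,M,Q)\le C\,\mathsf R,$$
with $\mathsf R$ as in \eqref{eq:rate}. The lower bound holds for every $Q\ge2$. The upper bound holds for $Q\ge(3dM)^C$ and is attained by Alg.~\ref{alg:fit}.
\end{theorem}

The lower bound has a stronger, local form. Call a link \emph{analytic} if, on a neighborhood of $[-1,1]$, it is real-analytic, has a positive derivative, and takes values in $(0,1)$. The Bradley-Terry, Probit, and Weibull links are analytic.
\begin{theorem}\label{thm:lower}
Let $\sigma_0$ be an analytic link and $\eta>0$. There is $c=c(\sigma_0,s,\eta)>0$ with the following property. Suppose that $\lceil\log Q\rceil\le M$, or that $\sigma_0$ is linear. Then there is a $C^\infty$ link $\sigma$ with $\|\sigma-\sigma_0\|_{C^s}\le\eta$ under which, for all $d$ and $K$, every $(K,M,Q)$-algorithm has error at least $c\,\mathsf R$ on some instance satisfying Assumption~\ref{as:smooth}. This holds even if the transition kernel is known.
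\end{theorem}

\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:link}--\ref{as:smooth}, run Alg.~\ref{alg:two} with $\alpha=1/(4d)$ and $\mu^2=\Lambda\sqrt{K(1/M+1/N)}$. Then
$$\E\|\nabla V(\hat\theta)\|^2\le\frac{16d}{T}+\frac{25\Lambda d}{\sqrt{KM}}+\frac{25\Lambda d}{\sqrt{KN}}.$$
\end{theorem}

\textbf{Insights behind the Error Floor:} Below its cap of $1$, the rate is a product of three factors:
$$\mathsf R=\underbrace{(MM_Q)^{-s/2}}_{\text{Just-Noticeable Difference}}\times\underbrace{\sqrt{K/K_Q}}_{\text{Cancellation within a Block}}\times\underbrace{d/K}_{\text{Number of Blocks}}.$$
The first factor is the smallest value difference $\delta$ that the panel can perceive. The second arises because an uninformed perturbation gains value in some coordinates and loses it in others, so a block can conceal an improvement much larger than $\delta$. The third arises because all blocks can conceal such an improvement at once.

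Theorems~\ref{thm:main} and~\ref{thm:two} give the entries of Tab.~\ref{tab:panel}.
\begin{corollary}
Let $s=1$ and let $\epsilon$ be below a small constant. Guaranteeing error $\epsilon$ requires $M=\Omega(d^2/(K\epsilon^2\log^2Q))$. Conversely, $M=\gO(d^2/(K\epsilon^2))$ suffices with $Q=\gO(d^3/(K\epsilon^3))$. If $Q$ is unrestricted, the smallest sufficient panel has size $\Theta(d/(K\epsilon))$.
\end{corollary}

\textbf{Remarks on the Choice of Link.} The link in Theorem~\ref{thm:lower} depends on $M$ and $Q$. The rate does not improve if the link has to be fixed first. Let $\mathcal L$ be the complete metric space, under the supremum distance, of links whose difference quotients all lie in $[1/5,1/3]$. Its members satisfy Assumption~\ref{as:inv} with $s=1$.
\begin{corollary}\label{cor:generic}
There are $c>0$ and a dense $G_\delta$ subset of $\mathcal L$ such that each link in this subset has the following property for infinitely many $M$. For all $d$ and $K$, every $(K,M,\lfloor M^{\log M}\rfloor)$-algorithm has worst-case error at least $c\min\{1,d/(\sqrt{KM}\log^2M)\}$.
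\end{corollary}

\textbf{Remarks on the Bradley-Terry Model.} Theorem~\ref{thm:lower} concerns perturbations of an analytic link and makes no claim about that link itself. It shows that the debiasing available for analytic links cannot be obtained from any finite number of derivatives. The cost of small blocks persists without any perturbation.
\begin{theorem}\label{thm:votes}
Fix an analytic link. Consider an algorithm with block size $K$, no limit on $M$ or $Q$, and at most $W$ queries in expectation on every instance. Its worst-case error is at least $c\min\{1,\sqrt{d^3/(KW)}\}$, where $c$ depends only on the link.
\end{theorem}
For the Bradley-Terry link and bounded gaps, \citet[Theorem 3.6]{chayti} give an unbiased gap estimator with bounded second moment and a bounded expected number of queries. With this estimator in Alg.~\ref{alg:two}, the proof of Theorem~\ref{thm:two} applies without the terms in $M$ and gives $W=\gO(d^3/(K\epsilon^3))$. At any small fixed accuracy, the optimal number of queries is therefore $\Theta(d^3/K)$.

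\subsection{Technical Challenges and Proof Novelties}\label{sec:novelty}
\textbf{Classic Moment Matching:} A lower bound for a population of coins chooses two distributions of the bias with equal low-order moments. We cannot choose these distributions directly. The bias is $\sigma(X-X')$ for independent returns $X$ and $X'$, and we control only one return law per policy. Moreover, the agent selects pairs from a continuum of policies and can compare one trajectory with many opponents.

\textbf{Errors That Do Not Telescope:} A first attempt is to make the panel perceive a corrupted objective within $\delta$ of $V$. This cannot give a floor that depends on $K$. Differences of the corrupted objective add up along a chain, so block comparisons could simulate arbitrary comparisons at polynomial cost. We need errors that accumulate along the chain.

\textbf{A Sliding Lattice:} We add a small ripple of period $\lambda$ to the link. A policy of value $y$ has its returns on a lattice of spacing $\lambda$, and the lattice slides quickly as $y$ increases. For two nearby values, every possible return gap meets the ripple at the same phase. We choose the sliding speed so that the ripple cancels the value difference exactly. What remains is rounding noise, and dither makes its low-order moments independent of the lattice position. Since the ripple is periodic, the lattice can slide through arbitrarily many periods.

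\section{Conclusion}
We determined the error floor that a limited panel imposes on RLHF in general stochastic MDPs. Up to logarithms, the preference estimation term of ZPG and ZBCPG can be improved to $d/\sqrt{KM}$, and no algorithm with polynomially many trajectories does better.

\textbf{Limitations and Future Directions.} The floor is a worst case over links of finite smoothness. It concerns the largest number of times a trajectory is shown, and does not constrain the average number. Our hard policy network is deterministic, as Assumption~\ref{as:smooth} permits, and the lower bound does not cover the narrower class of policies with uniformly bounded score functions. Finally, we do not determine the minimax error for budgets below the polynomial threshold in Theorem~\ref{thm:main}, and our two bounds on $W$ differ by a factor $1/\epsilon$.

\appendix

\section{Proof Backbone for Lower Bounds: A Just-Noticeable Difference}\label{sec:backbone}
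Work under the hypotheses of Theorem~\ref{thm:lower}. Choose $\rho_0\in(0,1/2]$ so small that $\sigma_0$ is holomorphic near the complex disc $|z|\le2\rho_0$ and satisfies $|\sigma_0'|\le1/(8\rho_0)$ on it. At real points of this disc, $\sigma_0\in[1/4,3/4]$. Set
$$n=M_Q,\qquad \rho=\rho_0\sqrt{n/M}\le\rho_0,\qquad \lambda=\frac{\rho}{8n}=\frac{\rho_0}{8\sqrt{MM_Q}}.$$

\textbf{The Link.} Fix a smooth, odd, $1$-periodic function $\chi$ with $\chi(u)=u$ for $|u|\le1/4$. For a constant $\beta\in(0,1]$, define
$$\psi(x)=x-\beta\lambda^s\chi(x/\lambda),\qquad \sigma=\sigma_0\circ\psi,\qquad \delta=\beta\lambda^s/4.$$
Since $\lambda\le1$, the derivatives of $\psi(x)-x$ of orders $0,\dots,s$ are $\gO(\beta)$, uniformly in $M$ and $Q$. We fix $\beta=\beta(\sigma_0,s,\eta)$ so small that $\psi'\ge1/2$, the link $\sigma$ satisfies Assumption~\ref{as:link}, and $\|\sigma-\sigma_0\|_{C^s}\le\eta$. Then $\delta=c\,(MM_Q)^{-s/2}$.

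\textbf{The Returns.} For $U\in[0,1)^n$ and $\zeta\in\sR$, let $\xi_\zeta(U)$ be the point of $\zeta+\mathbb Z$ nearest to $\sum_{i=1}^n(U_i-1/2)$, with ties rounded up. Then $|\xi_\zeta(U)|\le(n+1)/2\le n$. For $y\in[1/4,3/4]$, define
$$\zeta(y)=\frac{y}{\beta\lambda^s}-\frac y\lambda,\qquad X(y,U)=y+\lambda\,\xi_{\zeta(y)}(U).$$
Since $n\lambda=\rho/8$, we have $X(y,U)\in[0,1]$.

\begin{lemma}[Sliding Lattice]\label{lem:lattice}
(i) If $U$ is uniform, then $\E[\xi_\zeta(U)^j]$ does not depend on $\zeta$ for $0\le j\le n$, and $\E[X(y,U)]=y$.

(ii) If $|y-y'|\le\delta$, then for all $U,U'$,
$$\sigma\big(X(y,U)-X(y',U')\big)=\sigma_0\big(\lambda\xi_{\zeta(y)}(U)-\lambda\xi_{\zeta(y')}(U')\big).$$
\end{lemma}
\textbf{Proof.} Part (i) is the classical property of dither, and we include its proof. Let $B$ be the density of a sum of $n+1$ independent uniform variables on $[-1/2,1/2]$. Then $\sP(\xi_\zeta=\zeta+k)=B(\zeta+k)$ for each integer $k$, so
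$$\E[\xi_\zeta^j]=\sum_{k\in\mathbb Z}(\zeta+k)^jB(\zeta+k).$$
This is a continuous $1$-periodic function of $\zeta$. Its $l$-th Fourier coefficient is $\int x^jB(x)e^{-2\pi\mathrm i lx}dx$, which is a multiple of $\hat B^{(j)}(2\pi l)$, where $\hat B(\omega)=(2\sin(\omega/2)/\omega)^{n+1}$. For $l\ne0$, the function $\hat B$ has a zero of order $n+1$ at $2\pi l$. So the moment is constant in $\zeta$. By symmetry $\E[\xi_0]=0$, which gives $\E[X(y,U)]=y$.

For (ii), write $x=X(y,U)-X(y',U')$. Modulo $1$,
$$\frac x\lambda\equiv\frac{y-y'}{\lambda}+\zeta(y)-\zeta(y')=\frac{y-y'}{\beta\lambda^s}\in[-1/4,1/4].$$
Hence $\beta\lambda^s\chi(x/\lambda)=y-y'$, and $\psi(x)=x-(y-y')$. \done

We next show that the noise left in (ii) does not betray the position of the lattice. For a measurable $Z:\sR^d\to\sR$, define the experiment $\mathsf E(Z)$ as follows. When the agent samples from $\pi_\theta$, it sees an independent label from a fixed distribution. The trajectory receives the hidden noise $z=\lambda\xi_{Z(\theta)}(U)$, where $U$ is fresh and uniform. A query on trajectories with noises $z,z'$ is answered $1$ with probability $\sigma_0(z-z')$. The \emph{transcript} consists of the agent's random seed, the labels, and the answers. It determines all chosen parameters and the output.

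\begin{lemma}[Indistinguishability]\label{lem:blind}
For every $Z$ and every $(K,M,Q)$-algorithm, the transcript laws in $\mathsf E(Z)$ and $\mathsf E(0)$ are within total variation distance $1/7$.
\end{lemma}
\textbf{Proof.} For $0\le q\le Q$, let $\mathsf H_q$ be the experiment that uses $Z$ for the first $q$ trajectories and offset $0$ afterwards. To compare $\mathsf H_{q-1}$ with $\mathsf H_q$, condition on the seed, all labels, everything that happens before trajectory $q$ is sampled, and the noises of all later trajectories. The later noises can be drawn in advance, because they have offset $0$. These variables have the same joint law in both experiments. If trajectory $q$ is never sampled, the experiments agree. Otherwise, they differ only in the law of its noise $z$. The two laws $\nu,\nu'$ are supported on $[-\rho/8,\rho/8]$ and have equal moments up to order $n$, by Lemma~\ref{lem:lattice}.

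Let $P_z$ be the conditional law of the remaining answers given $z$, and let $\E_0$ denote expectation under $P_0$. Only the queries involving trajectory $q$ contribute to the likelihood ratio. Let $o_i$ be the answer to the $i$-th such query. Its conditional mean is $p_i(z)=\sigma_0(\pm(z-z_i))$, where the sign and the opponent's noise $z_i$ are determined by earlier answers. Thus
$$L(z)=\frac{dP_z}{dP_0}=\prod_{i=1}^M\left(1+\big(p_i(z)-p_i(0)\big)\frac{o_i-p_i(0)}{p_i(0)(1-p_i(0))}\right),$$
where queries that are never made contribute a factor $1$. This formula is holomorphic near the disc $|z|\le\rho$. For complex $z$ with $|z|=\rho$, the squared modulus of a factor has conditional mean under $P_0$ at most
$$1+\frac{|p_i(z)-p_i(0)|^2}{p_i(0)(1-p_i(0))}\le1+\frac{16}{3}\cdot\frac{\rho^2}{64\rho_0^2}\le1+\frac nM.$$
Successive conditioning gives $\E_0|L(z)|^2\le e^n$. Write $L(z)=\sum_jL_jz^j$. Cauchy's formula yields $\E_0|L_j|\le e^{n/2}\rho^{-j}$. The terms with $j\le n$ cancel between $\nu$ and $\nu'$, so the conditional total variation distance is
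$$\frac12\E_0\Big|\sum_{j>n}L_j\int z^j\,d(\nu-\nu')\Big|\le e^{n/2}\sum_{j>n}8^{-j}\le\frac{e^{-n}}7.$$
If $\lceil\log Q\rceil\le M$, then $n=\lceil\log Q\rceil$, and summing over $q$ proves the lemma. Otherwise $\sigma_0$ is linear and $n=M$. Then $L$ is a polynomial of degree at most $n$, and the distance is zero. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\textbf{The Instances.} Let $J=32Q^2$. The initial state is fixed, the action space is $\sR^d$, and $\pi_\theta$ always plays $\theta$. After the first action $\theta$, the MDP moves to the absorbing state $(\theta,j,\omega)$, where the label $(j,\omega)$ is uniform on $\{1,\dots,J\}\times[0,1)^n$. All of this is known to the agent. Put
$$a=\min\left\{\frac1{4d},\frac{\delta}{8\sqrt{KK_Q}}\right\}.$$
For phases $\phi\in[0,2\pi)^d$, define
\begin{equation}\label{eq:waves}
V_\phi(\theta)=\frac12+a\sum_{i=1}^d\cos\left(\frac{\theta_i}{\sqrt a}-\phi_i\right)\in\left[\frac14,\frac34\right].
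\end{equation}
The reward function is indexed by $\phi$ and by shifts $b_1,\dots,b_J\in[0,1)^n$. A trajectory ending in $(\theta,j,\omega)$ has return
$$r=X\big(V_\phi(\theta),\ (\omega+b_j)\bmod1\big).$$
For each fixed choice of shifts, $(\omega+b_j)\bmod1$ is uniform. By Lemma~\ref{lem:lattice}(i), the value function is exactly $V_\phi$. Its Hessian is diagonal with entries in $[-1,1]$, so Assumption~\ref{as:smooth} holds.

\textbf{Reduction to Lemma~\ref{lem:blind}.} Draw all phases and shifts independently and uniformly. Let $\mathcal G$ be the event that the sampled indices $j$ are distinct and that every queried pair satisfies $|V_\phi(\theta)-V_\phi(\theta')|\le\delta$. Define
$$S=\mathbf 1_{\mathcal G}\,\frac{\|\nabla V_\phi(\hat\theta)\|^2}{ad}=\mathbf 1_{\mathcal G}\,\frac1d\sum_{i=1}^d\sin^2\left(\frac{\hat\theta_i}{\sqrt a}-\phi_i\right)\in[0,1].$$
This is a function of $\phi$ and the transcript.

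Fix $\phi$, and generate each $b_j$ when index $j$ first occurs. At that moment $(\omega+b_j)\bmod1$ is uniform and independent of the label and of the past. By Lemma~\ref{lem:lattice}(ii), the real interaction can therefore be coupled with $\mathsf E(\zeta\circ V_\phi)$ so that the transcripts agree until $\mathcal G$ is violated. So $S$ has the same mean in both. Applying Lemma~\ref{lem:blind} and averaging over $\phi$ gives
$$\E_{\rm real}[S]\ge\E_{\mathsf E(0)}[S]-1/7.$$

\textbf{The Error in $\mathsf E(0)$.} In this experiment the transcript is independent of $\phi$. Each squared sine in $S$ thus has mean $1/2$. An index $j$ repeats with probability at most $Q^2/(2J)=1/64$. Given the transcript, the value difference of a queried pair is a sum of at most $K$ independent centered terms in $[-2a,2a]$. If $K_Q=K$, its absolute value is at most $2aK\le\delta$. Otherwise $K_Q\ge\log Q$, and Hoeffding's inequality gives
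$$\sP\big(|V_\phi(\theta)-V_\phi(\theta')|>\delta\big)\le2\exp\left(-\frac{\delta^2}{8Ka^2}\right)\le2e^{-8K_Q}\le2Q^{-8}.$$
There are at most $Q^2/2$ pairs, so $\sP(\mathcal G^c)\le1/64+Q^{-6}\le1/32$. Altogether,
\begin{equation}\label{eq:margin}
\E_{\rm real}[S]\ge\frac12-\frac1{32}-\frac17>0.3.
\end{equation}
Some fixed phases and shifts therefore give error at least $ad/4\ge c\,\mathsf R$. \done

\subsection{Proof of Corollary~\ref{cor:generic}}
Take $s=1$, $\sigma_0(x)=1/2+x/4$, and $Q=\lfloor M^{\log M}\rfloor$ with $M\ge3$. Write $\sigma_M$ and $\rho_M$ for the link and radius of Sec.~\ref{sec:backbone}. For a small fixed $\beta$, all $\sigma_M$ lie in $\mathcal L$. Also $\rho_M\to0$. Let $O_M$ be the open set of links in $\mathcal L$ whose supremum distance from $\sigma_M$ on $[-\rho_M,\rho_M]$ is less than $1/(20QM)$.

Until $\mathcal G$ is violated, every queried return gap has absolute value at most $\delta+2n\lambda\le\rho_M$. There are at most $QM$ queries. Coupling the answers shows that replacing $\sigma_M$ by a link in $O_M$ changes $\E_{\rm real}[S]$ by at most $1/20$, for any fixed algorithm. By \eqref{eq:margin}, every link in $O_M$ forces error at least $ad/4$. Since $K_Q,M_Q\le C\log^2M$, this is the claimed bound.

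For any $\sigma\in\mathcal L$, replace $\sigma'$ by $\sigma_M'$ on $[-\rho_M,\rho_M]$ and integrate from $\sigma(0)=1/2$. The resulting link lies in $O_M$ and is within $\rho_M$ of $\sigma$. So $\bigcup_{M\ge M_0}O_M$ is open and dense for every $M_0$. By Baire's theorem, the intersection of these unions is a dense $G_\delta$ set. \done

\section{Proof of Theorem~\ref{thm:main}}
For the lower bound, apply Theorem~\ref{thm:lower} to $\sigma_0(x)=1/2+x/4$. The inverse of the hard link extends to $f(p)=\psi^{-1}(4p-2)$. The derivatives of $\psi^{-1}(x)-x$ of orders $0,\dots,s$ are $\gO(\beta)$, so Assumption~\ref{as:inv} holds with $\Lambda=5$ when $\beta$ is small.

For the upper bound, fix an integer $\ell\ge s\log(3dM)$. Then $\ell\ge s$ and $e^\ell\ge\max\{d,M^s\}$. In this section we write
$$k=\min\{K,\ell\},\qquad \Delta=(M\min\{M,\ell\})^{-s/2}\ge e^{-\ell},$$
and constants depend only on $s$ and $\Lambda$. We use two lemmas, proved in Sec.~\ref{sec:gap} and Sec.~\ref{sec:fit}.

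\begin{lemma}[Return Gap Estimation]\label{lem:gap}
There is a statistic $\hat x$ of $M$ independent Bernoulli$(p)$ variables such that, for all $p\in[0,1]$, we have $|\E[\hat x]-f(p)|\le C\Delta$ and $\E[\hat x^2]\le e^{C\ell}$.
\end{lemma}
\begin{lemma}[Block Gradient]\label{lem:fit}
There are $m,N\le e^{C\ell}$ and $\mu>0$ with the following property. For any current parameter and any block, with probability at least $1-3e^{-3\ell}$, the fit $u$ of Alg.~\ref{alg:fit} satisfies $\|u-g\|^2\le C\Delta\sqrt{K/k}$, where $g$ is the restriction of $\nabla V$ to the block.
\end{lemma}

Take $T=\lceil e^\ell\rceil$. There are at most $Td\le2e^{2\ell}$ fits, so with probability at least $1-6e^{-\ell}$ all of them succeed. On this event, with $g_t=\nabla V(\theta_t)$, summing over the at most $2d/K$ blocks gives $\|\hat g_t-g_t\|^2\le Cd\Delta/\sqrt{Kk}$. By smoothness,
$$V(\theta_{t+1})-V(\theta_t)\ge\langle g_t,\hat g_t\rangle-\frac12\|\hat g_t\|^2=\frac12\|g_t\|^2-\frac12\|\hat g_t-g_t\|^2.$$
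The same inequality for an exact gradient step shows that $\|\nabla V\|^2\le2$ everywhere, since $V\in[0,1]$. Summing over $t$ and accounting for the failure event,
$$\E\|\nabla V(\hat\theta)\|^2\le\frac2T+\frac{Cd\Delta}{\sqrt{Kk}}+12e^{-\ell}\le\frac{C'd\Delta}{\sqrt{Kk}}.$$
The error is also at most $2$. The algorithm obeys the rules on $K$ and $M$, and it samples at most $2TdmN\le e^{C_1\ell}$ trajectories for a constant $C_1\ge1$. Given $Q\ge(3dM)^C$ with $C$ large enough, choose $\ell=\lfloor(\log Q)/C_1\rfloor$. This choice is admissible, and $k$ and $\min\{M,\ell\}$ are within constant factors of $K_Q$ and $M_Q$. \done

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}
We use two classical facts \citep{devore}. Let $P(u)=\sum_{j\le D}c_ju^j$ be the best uniform approximation of degree at most $D$ to a function $F$ on $[-1,1]$, so that $\|P\|_\infty\le2\|F\|_\infty$.
\begin{itemize}
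\item Jackson's theorem: if $D\ge s$ and $F^{(s-1)}$ is $A$-Lipschitz, then $\|F-P\|_\infty\le CA/D^s$.
\item Bernstein's growth inequality: $|P(z)|\le(1+\sqrt2)^D\|P\|_\infty$ on the complex unit disc. With Cauchy's formula, this gives $\sum_j|c_j|\le5^D\|P\|_\infty$.
\end{itemize}

\textbf{Case $\ell\ge M/4$.} Take $F(u)=f((1+u)/2)$ and $D=M$. With answers $o_1,\dots,o_M$, set $\hat x=\sum_jc_j\prod_{i=1}^j(2o_i-1)$. Its mean is $P(2p-1)$, so its bias is at most $CM^{-s}\le C\Delta$. For $M<s$, this bound follows from $|f|\le\Lambda$. Also $|\hat x|\le C5^{4\ell}$.

\textbf{Case $\ell<M/4$.} Extend $f$ to $\sR$ by its Taylor polynomials of degree $s-1$ at $0$ and $1$, multiplied by a fixed smooth cutoff. This changes $\Lambda$ by a constant factor. Let $\hat p_0$ be the mean of $\lceil M/2\rceil$ answers. From the other answers, form $\ell$ disjoint groups of size $\lfloor M/(2\ell)\rfloor\ge M/(4\ell)$, with means $\hat p_1,\dots,\hat p_\ell$. Put $w=4\sqrt{\ell/M}$, take $F(u)=f(\hat p_0+wu)$ and $D=\ell$, and set
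$$\hat x=\sum_{j=0}^\ell c_j\prod_{i=1}^j\frac{\hat p_i-\hat p_0}{w}.$$
Let $u=(p-\hat p_0)/w$. Given $\hat p_0$, the factors are independent, with mean $u$ and variance at most $1$. Hence, using Minkowski's inequality for the second moment,
$$\E[\hat x\mid\hat p_0]=P(u),\qquad\E[\hat x^2\mid\hat p_0]\le C25^\ell(1+u^2)^\ell\le C25^\ell e^{\ell u^2}.$$
Hoeffding's inequality gives $\sP(|u|>x)\le2e^{-16\ell x^2}$, and integrating gives $\E[e^{8\ell u^2}]\le3$. This proves the second moment bound.

If $|u|\le1$, Jackson's theorem gives $|P(u)-f(p)|\le C(w/\ell)^s\le C\Delta$. If $|u|>1$, then $|P(u)-f(p)|\le C5^\ell|u|^\ell\le C5^\ell e^{-7\ell}e^{8\ell u^2}$. The bias is therefore at most $C\Delta+Ce^{-5\ell}\le C'\Delta$. \done

\subsection{Proof of Lemma~\ref{lem:fit}}\label{sec:fit}
Let $\gamma=\sqrt{k/(3K)}$, $\mu^2=\Delta/\gamma$, and $m=\lceil C_2e^{3\ell}\rceil$ for a large constant $C_2$. We exhibit three events, each failing with probability at most $e^{-3\ell}$.

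\textbf{The Directions.} This is the usual inradius bound for random polytopes \citep{gluskin}. Write $v=G/\|G\|$ for a standard Gaussian vector $G\in\sR^K$. The events $\{G_1^2\ge k\}$ and $\{\sum_{i\ge2}G_i^2\le2K\}$ are independent and have probabilities at least $ce^{-k}$ and $1/2$. Together they imply $|G_1|/\|G\|\ge\gamma$. So $\sP(|\langle x,v\rangle|\ge\gamma)\ge ce^{-k}$ for each unit vector $x$.

The sphere has a $\gamma/2$-net with at most $(1+4/\gamma)^K\le(8\sqrt K)^K$ points. The probability that some net point has $|\langle x,v_i\rangle|<\gamma$ for all $i$ is at most $(8\sqrt K)^K\exp(-cme^{-k})\le e^{-3\ell}$, because $K\le e^\ell$ and $k\le\ell$. Outside this event,
\begin{equation}\label{eq:norming}
\max_i|\langle x,v_i\rangle|\ge\frac\gamma2\|x\|\quad\text{for every $x$ supported on the block.}
\end{equation}

\textbf{The Remainder.} Let $R(v)=V(\theta+\mu v)-V(\theta-\mu v)-2\mu\langle g,v\rangle$. On the unit ball of the block, $R$ is odd, $2\mu^2$-Lipschitz, and bounded by $\mu^2$. Concentration on the sphere \citep[Theorem 5.1.4]{vershynin} gives $\sP(|R(v)|>x\mu^2)\le2e^{-cKx^2}$. By a union bound, with probability at least $1-e^{-3\ell}$,
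$$\max_i|R(v_i)|\le C\mu^2\min\{1,\sqrt{\ell/K}\}\le C'\mu^2\gamma=C'\Delta.$$

\textbf{The Value Differences.} Apply Lemma~\ref{lem:gap} conditionally on each trajectory pair, for which $f(p)$ is the return gap. Given the directions, the mean of $Y_i$ is within $C\Delta$ of $V(\theta+\mu v_i)-V(\theta-\mu v_i)$, and its variance is at most $e^{C\ell}/N$. Since $\Delta\ge e^{-\ell}$, Chebyshev's inequality and a union bound show that some $N\le e^{C'\ell}$ puts all $Y_i$ within $\Delta$ of their means with probability at least $1-e^{-3\ell}$.

On these three events, the largest residual of $g$ is at most $C\Delta$. The same then holds for the minimizer $u$. By \eqref{eq:norming}, $\mu\gamma\|u-g\|\le2\mu\max_i|\langle u-g,v_i\rangle|\le2C\Delta$. Hence $\|u-g\|^2\le4C^2\Delta/\gamma$. \done

\section{Proof of Theorem~\ref{thm:two}}
Condition on $\theta_t=\theta$, drop the index $t$, and put $g=\nabla V(\theta)$. Note that $\E[vv^\top]=I/d$. Define $R(v)=V(\theta+\mu v)-V(\theta-\mu v)-2\mu\langle g,v\rangle$.

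\textbf{The Remainder.} Condition also on the block, and write $\mu v=h\xi$, where $h=\mu/\sqrt K$ and $\xi$ is a uniform sign vector on the block. Let $F(\xi)=V(\theta+h\xi)-h\langle g,\xi\rangle$, so that $R(v)=F(\xi)-F(-\xi)$. Let $D_iF$ be half the change of $F$ when $\xi_i$ moves from $-1$ to $1$. It equals $h$ times the average of $\partial_iV-g_i$ over the corresponding segment. By smoothness,
$$|D_iF|\le h\big(|\partial_iV(\theta+h\xi)-g_i|+h\big),\qquad\sum_i(D_iF)^2\le2h^2(Kh^2+Kh^2)=4Kh^4.$$
The Poincar\'e inequality on the cube states that $\mathrm{Var}(F)\le\E\sum_i(D_iF)^2$. Therefore $\E[R(v)^2]\le4\,\mathrm{Var}(F)\le16\mu^4/K$.

\textbf{Bias and Second Moment.} Given a trajectory pair, $f(\text{mean answer})$ estimates its return gap with bias at most $\Lambda/(2\sqrt M)$, since $f$ is $\Lambda$-Lipschitz. Given $v$, the variance of $Y$ is at most $\Lambda^2/N$. So $E=Y-2\mu\langle g,v\rangle$ satisfies
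$$\E[E^2]\le\frac{32\mu^4}{K}+\frac{\Lambda^2}{2M}+\frac{\Lambda^2}{N}\le\frac{33\mu^4}{K}.$$
We have $\hat g=d\langle g,v\rangle v+\frac d{2\mu}Ev$. For each unit vector $x$, the Cauchy-Schwarz inequality gives $(\E[E\langle x,v\rangle])^2\le\E[E^2]/d$. With $B=33d\mu^2/(4K)$, it follows that
$$\|\E[\hat g]-g\|^2\le B,\qquad\E\|\hat g\|^2\le2d\|g\|^2+2dB.$$

\textbf{Drift.} By smoothness and $\alpha=1/(4d)$,
$$\E[V(\theta+\alpha\hat g)]-V(\theta)\ge\frac\alpha2(\|g\|^2-B)-\alpha^2d(\|g\|^2+B)=\frac\alpha4(\|g\|^2-3B).$$
Summing over $t$ and using $V\in[0,1]$ gives $\E\|\nabla V(\hat\theta)\|^2\le16d/T+3B$. Finally, $3B\le25\Lambda d\sqrt{(1/M+1/N)/K}$. \done

\section{Proof of Theorem~\ref{thm:votes}}
Let $\pi_\theta$ play $\theta$ and receive the deterministic return $V_\phi(\theta)$ of \eqref{eq:waves}. Here $\phi$ is uniform on $\{0,\pi/2\}^d$, and $a\le1/(4d)$ is chosen below. Let $P_\phi$ be the law of the transcript, and let $\phi^i$ be $\phi$ with its $i$-th entry switched.

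Switching this entry changes the return gap of a query by at most $4a$, and only if the two parameters differ in coordinate $i$. Let $W_i$ count such queries, so that $\sum_i\E_\phi[W_i]\le KW$. The link is Lipschitz and bounded away from $0$ and $1$. The chain rule for relative entropy therefore gives $\mathsf{KL}(P_\phi\|P_{\phi^i})\le C_3a^2\E_\phi[W_i]$ for a constant $C_3$ depending on the link. By Pinsker's and Jensen's inequalities, the average of $\TV(P_\phi,P_{\phi^i})$ over $\phi$ and $i$ is at most $\sqrt{C_3a^2KW/(2d)}$. This is at most $1/2$ for
$$a=\min\left\{\frac1{4d},\sqrt{\frac{d}{2C_3KW}}\right\}.$$
For every $\theta$ we have $(\partial_iV_\phi(\theta))^2+(\partial_iV_{\phi^i}(\theta))^2=a$. Hence
$$\E_\phi\big[(\partial_iV_\phi(\hat\theta))^2\big]+\E_{\phi^i}\big[(\partial_iV_{\phi^i}(\hat\theta))^2\big]\ge a\big(1-\TV(P_\phi,P_{\phi^i})\big).$$
Summing over $i$ and averaging over $\phi$ shows that the average error is at least $ad/4\ge c\min\{1,\sqrt{d^3/(KW)}\}$. \done

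\end{document}
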